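# A proof without derivatives of Rossmannek's transfer theorem for ReLU-networks

Claude

*Autonomous unpublished manuscript*

## Introduction

Approximation rates are usually established for Rectified Linear Unit (ReLU)-networks, and one would like to reuse them for another activation function σ. [Rossmannek, 2024] showed that this can be done for uniform approximation on compact sets if σ is non-constant, locally Lipschitz continuous, and either bounded and monotone or asymptotically a positive multiple of ReLU. In the first case the width and the number of hidden layers double, and in the second the architecture is unchanged. In this note, I give a simpler proof of that theorem, with the same assumptions and the same architectures.

The task is to approximate ReLU by a σ-network of fixed size, and the difficulty lies in the bounded case. There, Rossmannek subtracts two neurons that share a steep gate, and I keep this shape of network. His analysis starts from the almost everywhere differentiability of Lipschitz functions. It then chooses six constants in succession, so that the gate is negligible for positive inputs away from zero even after division by a small step size. Two observations make this unnecessary. First, no derivative is needed, because σ is nearly affine along any chord of nearly maximal slope. Second, *the gate does not have to be small*: as long as it stays in the range where σ is nearly affine, it cancels in the difference. Once the chord is fixed, the gate is given by an explicit formula and is checked by three short estimates.

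The chord argument is known from the geometry of Banach spaces; see the proofs of Theorem 2.3 and Proposition 2.5 in [Bates et al., 1999]. The rescaling used for unbounded σ is the usual one, which Rossmannek traces to [Mhaskar and Micchelli, 1992] and [Mhaskar, 1993]. The passage from a single ReLU to a whole network is also standard. A closely related theorem is [Zhang et al., 2024, Theorem 1]. It covers bounded activations with distinct limits at $\pm\infty$ and a point of non-zero second derivative, at three times the width and twice the depth. The proof below uses no result from these papers.

## Result

A σ-network with architecture $\mathcal{A}=(a_0,\dots,a_D)$ is a composition $A_D\circ\sigma\circ A_{D-1}\circ\cdots\circ\sigma\circ A_1$ of affine maps $A_j\colon\mathbb{R}^{a_{j-1}}\to\mathbb{R}^{a_j}$ with $\sigma\colon\mathbb{R}\to\mathbb{R}$ acting on each coordinate. We write $\mathcal{N}_\sigma(\mathcal{A})$ for the set of these functions. Affine changes of the argument or the value of σ can be absorbed into the maps $A_j$, so they produce no new networks. We work under the hypothesis of [Rossmannek, 2024].

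**Assumption 1.** The function σ is locally Lipschitz continuous, is not constant, and has one of the following properties:

(i) it is monotone and bounded;

(ii) $\sigma(t)/t$ tends to $0$ as $t\to-\infty$ and to some $m\in(0,\infty)$ as $t\to\infty$.

**Proposition 2.** *Under Assumption 1, put $\mathcal{A}=(1,2,2,1)$ in case (i) and $\mathcal{A}=(1,1,1)$ in case (ii). On every compact subset of $\mathbb{R}$,* ReLU *is a uniform limit of functions in $\mathcal{N}_\sigma(\mathcal{A})$.*

Substituting these small networks for the hidden neurons of a ReLU-network gives the transfer theorem.

**Theorem 3** ([Rossmannek, 2024])**.** *Let σ satisfy Assumption 1. Consider a compact set $K\subseteq\mathbb{R}^d$, a function $f\in C(\mathbb{R}^d,\mathbb{R}^n)$, and $\varepsilon>0$. If some* ReLU*-network $\phi$ with architecture $(d,a_1,\dots,a_{D-1},n)$ satisfies $\sup_K\|f-\phi\|<\varepsilon$, then some σ-network $\psi$ satisfies $\sup_K\|f-\psi\|<\varepsilon$. In case (ii), $\psi$ has the architecture of $\phi$. In case (i), each hidden neuron becomes a $(2,2)$ block, so that $\psi$ has architecture $(d,2a_1,2a_1,\dots,2a_{D-1},2a_{D-1},n)$.*

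*Proof of Proposition 2.* Since $\mathrm{ReLU}(x)=R\,\mathrm{ReLU}(x/R)$ for $R>0$, it is enough to treat the interval $[-1,1]$. Fix $\varepsilon\in(0,1)$.

In case (ii), the function $\sigma(t)-m\,\mathrm{ReLU}(t)$ is continuous and is $o(|t|)$ as $|t|\to\infty$. Its absolute value is therefore at most $m(\varepsilon|t|+C)$ for some constant $C$. Setting $t=cx$ with $c>0$ gives
$$\left|\frac{\sigma(cx)}{mc}-\mathrm{ReLU}(x)\right|\le\varepsilon+\frac{C}{c}\qquad\text{for }|x|\le 1,$$
which is at most $2\varepsilon$ for large $c$.

In case (i), we may take σ non-decreasing, after a change of sign. Let $L>0$ be the least Lipschitz constant of σ on a compact interval where σ is not constant. As $L$ is the supremum of the slopes of chords, this interval contains some $[p,p+2h]$, $h>0$, over which the chord has slope at least $(1-\varepsilon/2)L$. The neuron
$$\rho(t)=\frac{\sigma(p+ht)-\sigma(p)}{Lh}$$
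is then $1$-Lipschitz on $[0,2]$, with $\rho(0)=0$ and $\rho(2)\ge2-\varepsilon$. Comparing $\rho(t)$ with these two endpoint values yields
$$t-\varepsilon\le\rho(t)\le t\qquad\text{for }0\le t\le2.\tag{1}$$

Being continuous, monotone and bounded, ρ is uniformly continuous on $\mathbb{R}$. Pick $\delta\in(0,\varepsilon]$ with $\rho(t+\delta)-\rho(t)\le\varepsilon$ for all $t$. With $s=\sup\rho>0$ and a parameter $c>0$, define
$$g(x)=\frac{s-\rho(cx)}{s-\rho(c\delta)+1/c},\qquad \varphi(x)=\rho\big(g(x)+\rho(x)\big)-\rho\big(g(x)\big).$$
Then $\varphi\in\mathcal{N}_\sigma(1,2,2,1)$: the first hidden layer computes $\rho(x)$ and $\rho(cx)$, and the second computes the two terms of $\varphi$. The gate $g$ is non-negative and non-increasing, and $g(\delta)\le1$.

- If $\delta\le x\le1$, then $g(x)$ and $\rho(x)$ lie in $[0,1]$. By (1), $\varphi(x)$ is within $\varepsilon$ of $(g(x)+\rho(x))-g(x)=\rho(x)$, which is within $\varepsilon$ of $x$.
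- If $0\le x\le\delta$, then $0\le\rho(x)\le\delta$ by (1). So $\varphi(x)$ lies in $[0,\varepsilon]$ by the choice of $\delta$, and so does $x$.
- If $-1\le x\le0$, then $g(x)+\rho(x)$ and $g(x)$ are both at least $g(0)+\rho(-1)$. This bound tends to $\infty$ with $c$, because $g(0)=s/(s-\rho(c\delta)+1/c)$. For large $c$, both terms of $\varphi(x)$ thus lie in $[s-\varepsilon,s]$, and $|\varphi(x)|\le\varepsilon$.

Hence $|\varphi-\mathrm{ReLU}|\le2\varepsilon$ on $[-1,1]$ for large $c$. ∎

*Proof of Theorem 3.* By Proposition 2, there are $\varphi_k\in\mathcal{N}_\sigma(\mathcal{A})$ with $|\varphi_k-\mathrm{ReLU}|\le1/k$ on $[-k,k]$. Let $\psi_k$ be the network $\phi$ with every ReLU replaced by $\varphi_k$. After merging consecutive affine maps, $\psi_k$ is a σ-network of the stated architecture.

If real functions $u_k$ converge uniformly on $K$ to a continuous function $u$, then $|u_k|\le k$ on $K$ for large $k$, and so
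$$|\varphi_k(u_k)-\mathrm{ReLU}(u)|\le 1/k+|u_k-u|\qquad\text{on }K.$$
Affine maps also preserve uniform convergence. Induction over the layers therefore shows that $\psi_k\to\phi$ uniformly on $K$. Since $\sup_K\|f-\phi\|$ is strictly less than $\varepsilon$, we can take $\psi=\psi_k$ for large $k$. ∎

## References

[Bates et al., 1999] Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D., and Schechtman, G. (1999). Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9(6):1092–1127.

[Mhaskar, 1993] Mhaskar, H. N. (1993). Approximation properties of a multilayered feedforward artificial neural network. *Adv. Comput. Math.*, 1(1):61–80.

[Mhaskar and Micchelli, 1992] Mhaskar, H. N. and Micchelli, C. A. (1992). Approximation by superposition of sigmoidal and radial basis functions. *Adv. in Appl. Math.*, 13(3):350–373.

[Rossmannek, 2024] Rossmannek, F. (2024). A comment on approximation capacities of neural networks. Note, March 2024.

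[Zhang et al., 2024] Zhang, S., Lu, J., and Zhao, H. (2024). Deep network approximation: Beyond ReLU to diverse activation functions. *J. Mach. Learn. Res.*, 25. arXiv:2307.06555.
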